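# Anchored Sparse Customization: Convergence of Hard Importance Masks in Wide Federated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learnable sparsification lets each federated client keep the units with the highest importance scores and train the scores by passing gradients straight through this hard selection. However, the selection is discontinuous, and an arbitrarily small step can replace the whole mask. In this work, we prove that the rule converges once every score is weakly pulled toward its own random initial value, which we call its anchor. We consider fixed-depth networks with smooth activations, bounded weights and mean-field scaling, trained with full participation, one step per round and large minibatches. If the width $J$ and the number of clients $K$ are at least $\varepsilon^{-10}$, the shared weights and the hard masks have expected average stationarity gap $O(\varepsilon)$ over every window of $\varepsilon^{-4}$ rounds. The bound does not depend on the sparse ratios or on data heterogeneity, and frozen weights need no condition on $K$. Furthermore, for one masked layer with frozen weights and squared loss, we determine the worst-case long-run excess loss under anchor strength $\lambda\le1$. It has order $\lambda+\min\{1,(\lambda J)^{-2}\}$: small step sizes attain this order, and no constant step size $\eta$ with $\eta\lambda\le1$ improves it. The best rate is therefore $J^{-2/3}$, while without the anchor the excess loss can stay constant however large the width is.

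## I. Introduction

Edge devices differ in both hardware and data, so Federated Learning (FL) often gives each client its own sparse submodel of a shared network. FedLPS, proposed by Xue et al. [1], learns these submodels instead of fixing them by a rule. Each client stores one importance score per unit, keeps the top-scoring units, and updates the scores by back-propagation. The selection has zero derivative almost everywhere, so we read this update as the straight-through estimator [2]. The same mechanism drives edge-popup [3] and movement pruning [4].

Any guarantee for this mechanism faces two challenges. (1) **Discontinuity.** When many scores lie near the selection threshold, a tiny step changes many units, and the gradient no longer predicts the next loss. (2) **Adaptivity.** Random initial scores are well separated, but later gradients depend on them through the masks. Training can therefore push the scores together, and we show that it does.

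Prior analyses leave these challenges open for deep networks that keep learning features. The theorem in [1] involves a ratio $V_r$, measured along the trajectory, that compares gradients under the learned and the optimal masks. Other bounds retain a quantization or pruning error term [5]–[8], or concern special models and regimes in which the features move little [11]–[14].

Our starting point is the importance regularizer of FedLPS, which pulls the scores toward a function of the weight magnitudes. We pull them toward their random initial values instead. Each score is then its anchor minus a scaled average of past gradients. In a wide network shared by many clients, the possible gradients form too small a set to cancel independent anchors. The scores consequently stay separated for all time, however the weights evolve.

The main contributions are as follows:

- We prove a margin inequality that holds for all reachable score vectors simultaneously (Lemma 1). It gives a descent inequality for the hard masks themselves.
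- We prove that anchored training reaches approximate joint stationarity in weights and masks, on average over every sufficiently long window (Theorem 1). No stability of the masks is assumed.
- We verify the hypotheses for smooth, bounded-weight, mean-field networks of any fixed depth, with unit or edge masks (Lemma 2 and Corollary 1).
- For one-layer least squares with frozen weights, we give matching upper and lower bounds for every anchor strength in $[0,1]$ (Theorem 2). They show that the anchor cannot be dropped.

## II. Preliminaries and Problem Formulation

**Sparse Ratio and Pattern Definition.** A *gate* switches one unit or one edge for one client. Let $I$ be the set of all $N$ gates. It is divided into *groups*, one for each client and masked layer. Group $\Gamma$ has an integer budget $1\le s_\Gamma<|\Gamma|$, so its sparse ratio is $s_\Gamma/|\Gamma|$.

A *mask* is a vector $m\in\{0,1\}^I$ with exactly $s_\Gamma$ ones in each group. The convex hull $P$ of the masks consists of the vectors in $[0,1]^I$ with these group sums. For scores $Q\in\mathbb R^I$, the mask $\mathrm{Top}(Q)$ keeps the $s_\Gamma$ largest scores in each group, with ties broken arbitrarily.

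**Personalization Target.** The $K$ clients share weights $w$ in a compact convex subset $\mathcal W$ of a Euclidean space with norm $|\cdot|$. Frozen weights correspond to a single point $\mathcal W$. With $m_k$ the gates of client $k$, the objective is
$$f(w,m)=\frac1K\sum_{k=1}^K F_k(w,m_k),\qquad m\in[0,1]^I.$$

**Norms.** We write $\operatorname{avg}$ for a uniform average. On $\mathbb R^I$ we use $\langle u,u'\rangle=\operatorname{avg}_i u_iu'_i$ and the corresponding normalized norms $\|\cdot\|_1$ and $\|\cdot\|_2$. The score gradient is $g=N\nabla_mf$.

Fix one or more partitions of $I$ into *blocks* of $J$ gates, each block lying inside one group. For unit masks, the blocks are the groups. For $J\times J$ edge masks, we use two partitions, the rows and the columns. Define
$$\|u\|^2=\operatorname{avg}_{\text{blocks }S}\big(\operatorname{avg}_{i\in S}|u_i|\big)^2,$$
and let $\|\cdot\|_*$ be the dual norm. Then $\|u\|_1\le\|u\|$ and $\|u\|_1\le\|u\|_*$.

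**Stationarity.** We use the Frank–Wolfe gap
$$\mathrm{Gap}(w,m)=\max_{w'\in\mathcal W}\nabla_wf(w,m)\cdot(w-w')+\max_{m'\in P}\langle g(w,m),m-m'\rangle .$$
Its second term is the largest first-order gain from reselecting any number of gates. If $f$ is convex in the gates of some groups, the gap also bounds the true gain from reselecting those groups.

## III. The Anchored Sparse Training Framework

### A. Overview

**Algorithm 1: Anchored sparse training**

*Initialize:* Fix any prior scores $b_i\in[0,1]$, such as normalized magnitudes. Draw anchors $a_i=b_i+\xi_i$, with the $\xi_i$ independent and uniform on $[0,1]$. Set $Q_0=a$.

*In each round $t=0,1,\dots$:*

1. The clients form the hard masks $m_t=\mathrm{Top}(Q_t)$.
2. They compute estimates $\hat g_t$ of $g(w_t,m_t)$ and $\hat h_t$ of $\nabla_wf(w_t,m_t)$. The estimate $\hat h_t$ is the average of their uploads.
3. The clients set $Q_{t+1}=Q_t-\eta\big(\hat g_t+\lambda(Q_t-a)\big)$.
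4. The server sets $w_{t+1}=\Pi_{\mathcal W}(w_t-\gamma\hat h_t)$, where $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$.

This is the score-learning step of [1] with a random anchor, projected weights, fixed ratios, full participation and one local iteration. The choice $\lambda=0$ gives the plain straight-through rule.

### B. Scores as Averaged Gradients

Put $\alpha=\eta\lambda$. For $0<\alpha\le1$, induction gives
$$Q_t=a-v_t/\lambda,\qquad v_0=0,\qquad v_{t+1}=(1-\alpha)v_t+\alpha\hat g_t. \tag{1}$$
Thus $v_t$ is a convex combination of $0$ and past gradient estimates, however long training runs.

## IV. Further Analysis

### A. Cost Analysis

The anchors can be regenerated from a seed and are never transmitted. They add one vector operation per round to straight-through training. A client's weight gradient vanishes outside its submodel, so uploads remain sparse.

### B. Convergence Analysis

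For $\mathcal S\subset\mathbb R^I$, let $\mathrm{Rad}(\mathcal S)=\mathbb E\sup_{u\in\mathcal S}\langle\epsilon,u\rangle$, where the $\epsilon_i$ are independent random signs. We use the following standard facts [21, Ch. 26].

- $\mathrm{Rad}$ is additive over sums of sets. It is unchanged by negation and by taking closed convex hulls.
- *Contraction:* applying a $c$-Lipschitz function to each coordinate increases $\mathrm{Rad}$ by a factor of at most $c$.
- *Finite classes:* a set of $M$ vectors in $[-c,c]^I$ has $\mathrm{Rad}\le c\sqrt{2\ln M/N}$.
- *Symmetrization:* for independent $a_i$, the expected supremum over $u$ of $\pm\operatorname{avg}_i[\psi(a_i,u_i)-\mathbb E\psi(a_i,u_i)]$ is at most twice the expected $\mathrm{Rad}$ of the vectors $(\psi(a_i,u_i))_i$.

Fix constants $\beta,G\ge1$. Lemma 2 will verify the following assumptions for deep networks.

**Assumption 1 (Smoothness).** The map $(w,m)\mapsto(\nabla_wf,g)$ is $\beta$-Lipschitz in the norm $(|w|^2+\|m\|_2^2)^{1/2}$. Moreover, $\|g(w,m)-g(w,m')\|_*\le\beta\|m-m'\|$.

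**Assumption 2 (Boundedness).** We have $0\le f\le G$, $|\nabla_wf|\le G$ and $\operatorname{diam}\mathcal W\le G$.

**Assumption 3 (Low-Complexity Score Gradients).** A nonrandom convex set $\mathcal G\subset[-G,G]^I$ contains $0$, every $g(w,m)$ and every $\hat g_t$. It satisfies $\mathrm{Rad}(\mathcal G)\le\rho$, where $\rho\ge G/\sqrt J$.

**Assumption 4 (Bounded Estimation Error).** The error $\kappa_t^2=\|\hat g_t-g(w_t,m_t)\|_*^2+|\hat h_t-\nabla_wf(w_t,m_t)|^2$ satisfies $\mathbb E\kappa_t^2\le\kappa^2$.

We first show that changing many gates always costs a definite amount of score.

**Lemma 1.** *Let Assumption 3 hold and let $0<\lambda\le1$. There is a random variable $Z$, depending only on the anchors, with $\mathbb EZ\le40\rho/\lambda$ and the following property. For all $Q\in a-\mathcal G/\lambda$ and all $m'\in P$, the mask $m=\mathrm{Top}(Q)$ satisfies*
$$\langle Q,m-m'\rangle\ge\tfrac14\|m-m'\|^2-Z.$$

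*Proof.* Let $\tau_i$ be the smallest retained score in the group of gate $i$. The vectors $m$ and $m'$ have equal group sums, and $(Q_i-\tau_i)(m_i-m_i')\ge0$. Hence
$$\langle Q,m-m'\rangle=\operatorname{avg}_i|Q_i-\tau_i|\,|m_i-m_i'|.$$
Fix one block partition. On each block $S$, let $\theta_i$ be the constant $\frac12\operatorname{avg}_{j\in S}|m_j-m_j'|$. Since $|m_i-m_i'|\le1$,
$$|Q_i-\tau_i|\,|m_i-m_i'|\ge\theta_i|m_i-m_i'|-(\theta_i-|Q_i-\tau_i|)_+ .$$
Averaging over the gates gives
$$\langle Q,m-m'\rangle\ge2\operatorname{avg}_i\theta_i^2-\operatorname{avg}_i(\theta_i-|Q_i-\tau_i|)_+. \tag{2}$$

**Bounding the last term.** We use the identity
$$(\theta-|x|)_+=(x+\theta)_+-2x_++(x-\theta)_+ .$$
Let $\mu_i(u)=\mathbb E(a_i+u)_+$. The tent function on the left has area $\theta^2$, and $a_i$ has density at most one. Therefore, for all real $u$ and all $\theta\ge0$,
$$\mu_i(u+\theta)-2\mu_i(u)+\mu_i(u-\theta)\le\theta^2 .$$

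Let $\mathcal T$ be the set of block-constant vectors with entries in $[-4G/\lambda,4G/\lambda]$. Put $\mathcal U=-\mathcal G/\lambda+\mathcal T$ and
$$Z^\pm=\sup_{u\in\mathcal U}\ \pm\operatorname{avg}_i\big[(a_i+u_i)_+-\mu_i(u_i)\big].$$
We have $|\tau_i|\le2+G/\lambda$ and $\theta_i\le1/2$. So the three vectors $Q-a-\tau$ and $Q-a-\tau\pm\theta$ lie in $\mathcal U$, and
$$\operatorname{avg}_i(\theta_i-|Q_i-\tau_i|)_+\le\operatorname{avg}_i\theta_i^2+2Z^++2Z^-.$$

**Bounding the suprema.** We have $\mathrm{Rad}(\mathcal T)\le4G/(\lambda\sqrt J)\le4\rho/\lambda$. Symmetrization and contraction then give $\mathbb EZ^\pm\le2\,\mathrm{Rad}(\mathcal U)\le10\rho/\lambda$.

Finally, substitute into (2) and average over the partitions. The average of $\theta_i^2$ becomes $\frac14\|m-m'\|^2$. Take $Z$ to be the average of $2Z^++2Z^-$. ∎

The same $Z$ serves every round, which is why the next bound does not deteriorate with time.

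**Theorem 1.** *Let Assumptions 1–4 hold. Choose $0<\lambda\le1$, $\eta=1/(12\beta)$ and $\gamma=\lambda^2/(2\beta)$. For all $t_0\ge0$ and $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=t_0}^{t_0+T-1}\mathbb E\,\mathrm{Gap}(w_t,m_t)\le C\left(\lambda+\sqrt{\frac{\rho}{\lambda^3}}+\frac{\kappa+T^{-1/2}}{\lambda}\right),$$
*where $C$ depends only on $\beta$ and $G$.*

*Proof.* Write $g_t=g(w_t,m_t)$, $\Delta_t=m_{t+1}-m_t$ and $d_t=|w_{t+1}-w_t|$. We use the potential
$$\Psi_t=f(w_t,m_t)-\lambda\langle a,m_t\rangle\in[-2,G].$$
By (1) and Assumption 3, Lemma 1 applies to every $Q_t$.

**For the mask step**, the update reads $\eta(\hat g_t-\lambda a)=(1-\alpha)Q_t-Q_{t+1}$. We have $\langle Q_t,\Delta_t\rangle\le0$ because $m_t=\mathrm{Top}(Q_t)$. Lemma 1 at $Q_{t+1}$ therefore gives
$$\langle\hat g_t-\lambda a,\Delta_t\rangle\le-\frac1\eta\Big(\frac14\|\Delta_t\|^2-Z\Big)=-3\beta\|\Delta_t\|^2+12\beta Z.$$
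Using the second part of Assumption 1,
$$\begin{aligned}f(w_t,m_{t+1})-f(w_t,m_t)-\lambda\langle a,\Delta_t\rangle&\le\langle\hat g_t-\lambda a,\Delta_t\rangle+\kappa_t\|\Delta_t\|+\tfrac\beta2\|\Delta_t\|^2\\&\le-2\beta\|\Delta_t\|^2+12\beta Z+\kappa_t^2/(2\beta).\end{aligned}\tag{3}$$

**For the weight step**, the projection satisfies
$$\hat h_t\cdot(w_{t+1}-w')\le\gamma^{-1}(w_t-w_{t+1})\cdot(w_{t+1}-w')\qquad\text{for all }w'\in\mathcal W. \tag{4}$$
Taking $w'=w_t$ gives $\hat h_t\cdot(w_{t+1}-w_t)\le-d_t^2/\gamma$. The masks are binary, so $\|\Delta_t\|_2^2=\|\Delta_t\|_1\le\|\Delta_t\|$. Using $\gamma\le1/(2\beta)$ and Young's inequality,
$$\begin{aligned}f(w_{t+1},m_{t+1})-f(w_t,m_{t+1})&\le-\frac{d_t^2}\gamma+\big(\beta\|\Delta_t\|^{1/2}+\kappa_t\big)d_t+\frac\beta2d_t^2\\&\le-\frac{d_t^2}{2\gamma}+2\gamma\beta^2\|\Delta_t\|+2\gamma\kappa_t^2\\&\le-\frac{d_t^2}{2\gamma}+\beta\|\Delta_t\|^2+\beta^3\gamma^2+2\gamma\kappa_t^2.\end{aligned}\tag{5}$$

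**Combining (3) and (5)**, we obtain
$$\Psi_{t+1}-\Psi_t\le-\beta\|\Delta_t\|^2-\frac{d_t^2}{2\gamma}+12\beta Z+\beta^3\gamma^2+2\kappa_t^2 .$$
Let $\Lambda=1/T+\rho/\lambda+\kappa^2+\lambda^4$, and let $\operatorname{avg}_t$ range over the window. Telescoping and the Cauchy–Schwarz inequality give
$$\operatorname{avg}_t\mathbb E\|\Delta_t\|\le C\sqrt\Lambda,\qquad\operatorname{avg}_t\mathbb Ed_t\le C\lambda\sqrt\Lambda. \tag{6}$$

**Bounding the lag** $\zeta_t=\|g_t-v_t\|_1$, we use
$$g_{t+1}-v_{t+1}=(1-\alpha)(g_t-v_t)+\alpha(g_t-\hat g_t)+(g_{t+1}-g_t).$$
By Assumption 1, this implies
$$\zeta_{t+1}\le(1-\alpha)\zeta_t+\alpha\kappa_t+\beta\|\Delta_t\|+\beta d_t.$$
Sum over the window, using $\zeta_{t_0}\le2G$, $\alpha=\lambda/(12\beta)$ and (6). The result is $\operatorname{avg}_t\mathbb E\zeta_t\le C\sqrt\Lambda/\lambda$.

**Bounding the gap**, note that $v_t=\lambda(a-Q_t)$. For every $m'\in P$,
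$$\langle g_t,m_t-m'\rangle=\langle g_t-v_t,m_t-m'\rangle+\lambda\langle a,m_t-m'\rangle-\lambda\langle Q_t,m_t-m'\rangle\le\zeta_t+2\lambda .$$
For every $w'\in\mathcal W$, inequality (4) and Assumption 2 give
$$\nabla_wf(w_t,m_t)\cdot(w_t-w')\le G(d_t+\kappa_t+d_t/\gamma).$$
By (6) and the lag bound, the expected average gap is at most $2\lambda+C\sqrt\Lambda/\lambda$. This proves the theorem. ∎

### C. Deep Network Analysis

Consider $L$ hidden layers of width $J$ in the mean-field scaling [22]. For an input $h^0\in[-1,1]^d$, let
$$z_i^\ell=\operatorname{avg}_jA^\ell_{ij}h^{\ell-1}_j\quad(1\le\ell\le L+1),\qquad h^\ell_i=\sigma(z^\ell_i)\quad(1\le\ell\le L).$$
The output is $z^{L+1}$. Client $k$ uses one of two kinds of masks:

- **Unit masks:** $A^{\ell+1}_{ij}=W^{\ell+1}_{ij}m^\ell_{k,j}$ for $1\le\ell\le L$.
- **Edge masks:** $A^\ell_{ij}=W^\ell_{ij}m^\ell_{k,ij}$ for $2\le\ell\le L$, where $L\ge2$.

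In the remaining layers $A^\ell=W^\ell$. The shared weights have entries in $[-B,B]$, with norm $|W|^2=\sum_\ell\operatorname{avg}_{ij}(W^\ell_{ij})^2$.

The activation $\sigma$ is $C^2$. The loss is nonnegative and $C^2$ in the output, with bounds on bounded sets that are uniform over labels. Examples are tanh, softplus or GELU with cross-entropy. Each $F_k$ is the expected loss under an arbitrary client distribution, and each client uses $n$ fresh independent examples per round.

In this subsection, $C$ depends only on $L$, $B$, $\sigma$, the loss and the number of outputs.

**Lemma 2.** *For both kinds of masks, Assumptions 1–4 hold with*
$$\beta,G\le C,\qquad\rho\le C(J^{-1/2}+K^{-1/2}),\qquad\kappa^2\le C\ln(2J)/n .$$
*For frozen weights, one may take $\rho\le CJ^{-1/2}$.*

*Proof.* Let $\mathcal L(A)$ be the loss on one example. Let $\delta_i^\ell$ be $\partial\mathcal L/\partial z_i^\ell$ multiplied by the width of layer $\ell$. Back-propagation gives
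$$\nabla\mathcal L[U]=\sum_\ell\operatorname{avg}_{ij}U^\ell_{ij}\delta_i^\ell h_j^{\ell-1},\qquad\delta_j^\ell=\sigma'(z_j^\ell)\operatorname{avg}_i\delta_i^{\ell+1}A^{\ell+1}_{ij}. \tag{7}$$
By induction, all $z$, $h$ and $\delta$ are bounded by $C$. This gives Assumption 2.

**For smoothness**, take a direction $V$. Define the incoming and outgoing averages
$$p_i^\ell(V)=\operatorname{avg}_j|V_{ij}^\ell|,\qquad q_i^\ell(V)=\operatorname{avg}_j|V_{ji}^{\ell+1}|,$$
with $q^{L+1}=0$, and let $|V|_1=\sum_\ell\operatorname{avg}_{ij}|V_{ij}^\ell|$. Denote derivatives along $V$ by dots. A forward induction and then a backward induction give
$$|\dot z_i^\ell|+|\dot h_i^\ell|\le C\big(p_i^\ell(V)+|V|_1\big),\qquad|\dot\delta_i^\ell|\le C\big(p_i^\ell(V)+q_i^\ell(V)+|V|_1\big).$$
Differentiating (7), we get
$$|\nabla^2\mathcal L[U,V]|\le C|U|_1|V|_1+C\sum_\ell\operatorname{avg}_i\big[p_i^\ell(U)p_i^\ell(V)+p_i^\ell(U)q_i^\ell(V)+q_i^\ell(U)p_i^\ell(V)\big].\tag{8}$$

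By Cauchy–Schwarz, (8) is at most $C|U||V|$. Each masked entry of $A$ is a product of a bounded weight and a gate, and $|\nabla\mathcal L[U]|\le C|U|_1$. The chain rule now gives the first part of Assumption 1.

For the second part, note that $A$ is affine in the gates. Let $U,V$ be induced by gate directions $u_k,u_k'$ of one client, and compute their block norms on that client's gates.

- For unit masks, every $p_i^\ell(U)$ and every layer average of $q_i^\ell(U)$ is at most $C\|u_k\|$, and likewise for $V$. Each product inside the sum in (8) contains a factor $p$.
- For edge masks, $p$ and $q$ are at most $B$ times the row and column block averages, so Cauchy–Schwarz applies.

In both cases, (8) is at most $C\|u_k\|\|u_k'\|$. Averaging over examples and clients completes Assumption 1.

**For the complexity of unit masks**, fix a layer and one example per client. By (7), the score gradient is the $K\times J$ matrix
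$$L\,\sigma(z_{kj})\,e_{kj},\qquad e_{kj}=\operatorname{avg}_i\delta^{\ell+1}_{ki}W^{\ell+1}_{ij}.$$
Because the weights are shared, both $z$ and $e$ are averages of rank-one matrices with bounded factors. They therefore lie in $C\mathcal R$, where $\mathcal R$ is the convex hull of the rank-one sign matrices. There are at most $2^{K+J}$ such matrices, so
$$\mathrm{Rad}(\mathcal R)\le\sqrt{2\ln2\,(K+J)/(KJ)}.$$

Contraction and the identity $4xy=(x+y)^2-(x-y)^2$ bound the complexity of the products $\sigma(z)e$ by $C\,\mathrm{Rad}(\mathcal R)$. Let $\mathcal G$ be the product over layers of the closed convex hulls of these classes. It contains $0$, all minibatch gradients and all population gradients.

For frozen weights, $z$ and $e$ have the form $(k,j)\mapsto\operatorname{avg}_iM_{ji}x_{ki}$, where $M$ is fixed, $|M_{ji}|\le B$ and $|x_{ki}|\le C$. This class has complexity at most
$$C\operatorname{avg}_{k,i}\mathbb E\,|\operatorname{avg}_j\epsilon_{kj}M_{ji}|\le CB/\sqrt J,$$
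and the rest of the argument is unchanged.

**For the complexity of edge masks**, the gradient entries are $(L-1)W_{ij}\delta_{ki}h_{kj}$. By multilinearity, these arrays lie in the convex hull of $2^{J^2+2KJ}$ bounded arrays, each with $KJ^2$ entries. For frozen weights, $2^{2KJ}$ arrays suffice. The finite-class bound gives both claims.

**For the estimation error**, Cauchy–Schwarz gives $\|u\|_*^2\le\operatorname{avg}_k\|u_k\|_\infty^2$. Each client has at most $LJ^2$ gates, and its per-example gradients have bounded entries. Hoeffding's inequality and a union bound give the term $C\ln(2J)/n$. The weight gradient has variance at most $C/n$. ∎

Taking $\lambda=\varepsilon$ in Theorem 1 yields the network guarantee.

**Corollary 1.** *For the networks above, let $0<\varepsilon\le1$ and*
$$J,K\ge\varepsilon^{-10},\qquad n\ge\varepsilon^{-4}\ln(2J).$$
*Run Algorithm 1 with $\lambda=\varepsilon$ and the step sizes of Theorem 1. Over every window of at least $\varepsilon^{-4}$ rounds, the expected average gap is at most $C\varepsilon$. For frozen weights, $K$ is unrestricted.*

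The constant does not depend on the input dimension, the budgets or the client distributions.

If the loss is convex in the output, then $f$ is convex in the unit masks of the last hidden layer. With the other variables held fixed, those masks are then within the gap of the best possible patterns. This comparison includes every random, ordered or magnitude-based choice.

## V. Worst-Case Evaluation

We evaluate the method analytically on least squares, where two questions can be answered up to constants:

- **Q1:** How close do the hard masks come to the global optimum?
- **Q2:** Is the anchor necessary, and can a different step size do better?

### A. Settings

There is one client and one layer of $J$ frozen units, with budget $s$. The unit outputs $\varphi_j$ and the target $y$ lie in a Hilbert space, such as $L^2$ of the data. We denote its norm by $|\cdot|$ and assume $|\varphi_j|\le2$ and $|y|\le1$. Put
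$$\Phi m=\operatorname{avg}_jm_j\varphi_j,\qquad f(m)=\tfrac12|\Phi m-y|^2,\qquad g_j=\varphi_j\cdot(\Phi m-y).$$
Gradients are exact, $b=0$, and $f^*$ is the minimum of $f$ over masks. Assumptions 1–4 hold with absolute constants $\beta,G$ and with $\rho=O(J^{-1/2})$.

**Theorem 2.** *Let $\mathcal E(\lambda,J)=\lambda+\min\{1,(\lambda J)^{-2}\}$, with $\mathcal E(0,J)=1$. There are absolute constants $c,C>0$ for which the following hold.*

*(i) Let $0<\lambda\le1$ and $\alpha=\eta\lambda\le1/(8J^2)$. For every instance, with probability at least $3/4$,*
$$f(m_t)-f^*\le C\,\mathcal E(\lambda,J)\qquad\text{for all }t\ge\ln(18J^2)/\alpha .$$

*(ii) Let $J$ be a sufficiently large multiple of $4$, let $s=J/2$, and let $0\le\lambda\le1$. There is an instance on which, with probability at least $3/4$, every $\eta>0$ with $\eta\lambda\le1$ gives*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\big(f(m_t)-f^*\big)\ge c\,\mathcal E(\lambda,J).$$

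The minimum of $\mathcal E$ has order $J^{-2/3}$ and is reached at $\lambda\asymp J^{-2/3}$.

### B. Upper Bound (Q1)

*Proof of (i).* Let $\hat m$ minimize $\Psi(m)=f(m)-\lambda\langle a,m\rangle$ over $P$. The residual $\hat u=\Phi\hat m-y$ is unique by strict convexity. Put $\hat Q_j=a_j-\varphi_j\cdot\hat u/\lambda$. The optimality condition says that $\hat m$ maximizes $\langle\hat Q,\cdot\rangle$ over $P$.

**The scores approach $\hat Q$.** By (1), we have $Q_{t,j}=a_j-\varphi_j\cdot u_t/\lambda$, where $u_0=0$ and
$$u_{t+1}=(1-\alpha)u_t+\alpha(\Phi m_t-y).$$
The inequality $\langle Q_t-\hat Q,m_t-\hat m\rangle\ge0$ gives $(u_t-\hat u)\cdot\Phi(m_t-\hat m)\le0$. Hence
$$|u_{t+1}-\hat u|^2\le(1-\alpha)|u_t-\hat u|^2+4\alpha^2 .$$
For the stated $t$, it follows that $|u_t-\hat u|^2\le9(1-\alpha)^t+4\alpha\le J^{-2}$. Thus $\|Q_t-\hat Q\|_\infty\le\omega:=2/(\lambda J)$.

**Only undecided units matter.** Call a unit *undecided* if its membership in the top $s$ is not constant over all tie-breakings and all scores within $\omega$ of $\hat Q$. Let $\pi$ be the fraction of undecided units.

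The vector $\hat m$ is a convex combination of top-$s$ masks of $\hat Q$. It therefore agrees with $m_t$ on all other units. Since $\langle Q_t,\hat m-m_t\rangle\le0$,
$$\Psi(m_t)-\Psi(\hat m)=\lambda\langle\hat Q,\hat m-m_t\rangle+\tfrac12|\Phi(m_t-\hat m)|^2\le\lambda\omega\pi+2\pi^2 .$$
The anchors lie in $[0,1]$, so
$$f(m_t)-f^*\le\lambda+2\pi/J+2\pi^2. \tag{9}$$

**Few units are undecided.** Fix all anchors except $a_j$. Define the convex function
$$V(x)=\min\Big\{f(m)-\frac\lambda J\sum_{i\ne j}a_im_i:\ m\in P,\ m_j=x\Big\}.$$
For $0<x<1$, any minimizer has a second fractional coordinate $i$, because $s$ is an integer. Exchanging mass between $i$ and $j$ shows that
$$V(x+h)\le V(x)+c_xh+8h^2/J^2$$
for some $c_x$ and all small $|h|$. The continuous function $V(x)-8x^2/J^2$ thus has a local upper supporting line at each point of $(0,1)$, so it is concave there.

The slopes of $V$ on $(0,1)$ therefore lie in an interval of length $16/J^2$. If $0<\hat m_j<1$, then $\lambda a_j/J$ is such a slope. This confines $a_j$ to a fixed interval of length $16/(\lambda J)$.

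If $\hat m_j=0$, then $\hat u$ is the optimal residual under the constraint $m_j=0$, which does not involve $a_j$. Let $\tau$ be the $s$-th largest of the other entries of $\hat Q$. Unit $j$ can be undecided only if $\tau-2\omega\le\hat Q_j\le\tau$. This confines $a_j$ to a fixed interval of length $2\omega$. The case $\hat m_j=1$ is symmetric.

Consequently $\mathbb E\pi\le24/(\lambda J)$. By Markov's inequality, $\pi\le\min\{1,96/(\lambda J)\}$ with probability at least $3/4$. Substituting into (9) proves (i). ∎

### C. Lower Bound (Q2)

*Proof of (ii).* Divide the units into two halves, with signs $c_j=+1$ and $c_j=-1$. Put $h=J/4$. Let $n_t$ be the number of active positive units, so that $2h-n_t$ negative units are active.

**Case 1: $\lambda>J^{-2/3}$.** Here $\mathcal E\le2\lambda$. Take scalar features $\varphi_j=\lambda c_j/12$ and $y=1$. Then $|g_j|<\lambda/8$, so $|Q_{t,j}-a_j|<1/8$ by (1).

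For large $J$, with probability at least $3/4$, at least $J/8$ positive units have $a_j\le3/8$ and at least $J/8$ negative units have $a_j\ge5/8$. The latter always outscore the former. So either all the latter are active or all the former are inactive.

In both cases, $\operatorname{avg}_jc_jm_{t,j}\le1/4$, whereas the best mask attains $1/2$. Hence $f(m_t)-f^*\ge\lambda/60$ in every round.

**Case 2: $\lambda\le J^{-2/3}$.** Here $\mathcal E\le2\min\{1,(\lambda J)^{-2}\}$. For orthonormal vectors $e_0,\dots,e_J$, take
$$\varphi_j=c_je_0+e_j/\sqrt{10},\qquad y=e_0/J.$$
Put $x_t=2(n_t-h)-1$, which is odd, and $\nu=\eta/(10J)$. Then
$$f(m_t)-f^*=\frac{x_t^2-1}{2J^2},\qquad Q_{t+1,j}=(1-\alpha)Q_{t,j}+\alpha a_j-\frac{\eta c_jx_t}J-\nu m_{t,j}. \tag{10}$$

Let $r=\lfloor\min\{J/8,\,2^{-15}/\lambda\}\rfloor$, which is at least $2$ for large $J$. Call round $t$ *bad* if $|n_t-h|\ge r$. By (10), a bad round has excess loss at least $r^2/J^2\ge c\,\mathcal E$. It suffices to show that bad rounds have lower density at least $1/4$.

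Rank each half by decreasing anchor. Its *inner window* consists of ranks $h-r+1,\dots,h+r$, and its *outer window* consists of ranks $h-2r+1,\dots,h+2r$. With probability at least $3/4$, units in the outer windows satisfy
$$\lambda|a_i-a_j|\le\frac1{320J}\ \text{ within a half},\qquad\lambda|a_i-a_j|\le\frac1J\ \text{ across halves}. \tag{11}$$

This is trivial for $\lambda=0$. For $\lambda>0$, the anchors in an outer window have expected range at most $8r/J$. So the first condition fails with probability at most $5120r\lambda<0.16$. The difference of the two anchors of rank $h$ has mean zero and variance at most $1/J$. It exceeds $1/(2\lambda J)$ in absolute value with probability at most $4\lambda^2J\le4J^{-1/3}$. Outside these events, (11) holds, and we assume it from now on.

**The scores remain nearly ordered.** For $i,j$ in the same half, the difference $D_t=Q_{t,i}-Q_{t,j}$ obeys
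$$D_{t+1}=(1-\alpha)D_t+\eta\lambda(a_i-a_j)-\nu(m_{t,i}-m_{t,j}). \tag{12}$$
If $i$ precedes $j$ in rank, then
$$D_t\ge-\nu\quad\text{for all }t. \tag{13}$$
Indeed, $D_0\ge0$. If $D_t\ge0$, then (12) gives $D_{t+1}\ge-\nu$. If $D_t<0$, then $m_{t,i}\le m_{t,j}$, so $D_{t+1}\ge(1-\alpha)D_t$.

**Widely split pairs are rare.** Call a pair in the same outer window *widely split* if exactly one member is active and $|D_t|>2\nu$.

Consider the potential $\max\{|D_t|,\nu\}$. By (11) and (12), it increases by at most $\nu/32$ in any round. When the pair is widely split, it changes by at most $-\nu+\nu/32$. Each pair is therefore widely split with upper density at most $1/32$.

There are at most $16r^2$ pairs. Hence rounds with at least $r^2$ widely split pairs have upper density at most $1/2$.

**Every other round is bad or precedes a bad round.** Suppose that round $t$ is not bad and has fewer than $r^2$ widely split pairs. Let $\tau$ be its selection threshold.

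Suppose an inner unit has score above $\tau+3\nu$. By (13), all units of rank at most $h-r$ in its half have scores above $\tau+2\nu$, and $r$ of them lie in the outer window. That half has fewer than $h+r$ active units, so its outer window also contains more than $r$ inactive units. This gives more than $r^2$ widely split pairs, a contradiction.

A score below $\tau-3\nu$ is excluded symmetrically. Thus all inner units of both halves lie within $3\nu$ of $\tau$.

Suppose $x_t\ge1$; the case $x_t\le-1$ follows by exchanging the halves. Let $i$ be the positive unit of rank $h-r+1$, and let $j$ be the negative unit of rank $h+r$. By (10) and (11),
$$Q_{t+1,i}-Q_{t+1,j}\le6\nu+\frac\eta J-\frac{2\eta}J+\nu=-3\nu .$$
For the next threshold $\tau'$, either $Q_{t+1,i}<\tau'-\nu$ or $Q_{t+1,j}>\tau'+\nu$.

By (13), the first alternative makes every positive unit of rank above $h-r$ inactive. The second makes every negative unit of rank at most $h+r$ active. In either case $n_{t+1}\le h-r$, so round $t+1$ is bad.

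The rounds $t$ for which $t$ or $t+1$ is bad thus have lower density at least $1/2$. Bad rounds have lower density at least $1/4$, as required. ∎

Case 2 uses only (11) and the fact that $Q_0$ is ordered like $a$. With $r=\lfloor J/8\rfloor$, it therefore gives constant excess loss from every initialization in two situations: for the plain straight-through rule, and for any anchor that is equal across units, such as weight decay on the scores. Since the gap dominates the excess loss here, the conclusion of Theorem 1 fails for both.

## VI. Related Work

**Sparse Federated Training.** Zhou et al. [7] and Wu et al. [8] bound the gradient of the dense objective, up to a term proportional to the pruning error. Our target is the personalized sparse objective that motivates [1], so those bounds are not directly comparable with ours. FedPM [16] resamples stochastic masks at every step. Fresh randomness avoids the adaptivity problem, but it changes the selection rule.

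**Straight-Through Estimators.** The general bounds of Li et al. [5] and Lin et al. [6] retain a quantization or pruning error. Bai et al. [9] and Dockhorn et al. [10] connect the method to dual averaging, and [10] analyzes proximal quantizers. Jeong et al. [11] prove recovery for a two-layer model with Gaussian inputs, and Mohamed et al. [12] prove it under restricted isometry.

The closest wide-network results known to us are [13] and [14]. The wide-network analysis in [13] concerns a regime in which few hidden weights flip and the features hardly move. The work [14] describes low-bit training by a kernel determined before training. Corollary 1 restricts neither the number of changed gates nor the horizon, although it concludes stationarity rather than a small loss.

Oscillation of straight-through iterates is well known [9], [11], [15]. Theorem 2 determines its worst-case cost in terms of the width and the anchor strength.

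**Sources of the Techniques.** Smoothing a discrete choice by a random linear perturbation is the idea of follow-the-perturbed-leader [17]. In our setting, a single perturbation is reused against gradients that depend on it. The complexity of averages of rank-one sign matrices comes from Srebro and Shraibman [19]. Tracking a gradient by a moving average is standard [20]. Varying one random coefficient at a time, as in Section V-B, follows the smoothed analysis of Beier and Vöcking [18].

## VII. Conclusion

A weak pull toward random initial scores makes hard importance masks provably trainable. In wide, smooth, bounded-weight mean-field networks, they reach approximate stationarity together with weights shared by many clients, and the guarantee persists for all time. For one-layer least squares with frozen weights, the best worst-case rate is $J^{-2/3}$, and removing the anchor can cause constant error.

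Several cases are not covered: ReLU activations, standard scaling, small minibatches, partial participation, multiple local steps and changing ratios. We do not know whether trained weights really require many clients. The exponent $1/10$ in the width is also not shown to be optimal. Under Assumptions 1–4 with $\rho=O(J^{-1/2})$, Theorem 2 shows that it cannot exceed $2/3$.

## References

[1] J. Xue, S. Sun, M. Liu, Y. Wang, Z. Liu, J. Wang. Learnable sparse customization in heterogeneous edge computing. arXiv:2412.07216, 2024.

[2] Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.

[3] V. Ramanujan et al. What's hidden in a randomly weighted neural network? CVPR, 2020.

[4] V. Sanh, T. Wolf, A. Rush. Movement pruning: Adaptive sparsity by fine-tuning. NeurIPS, 2020.

[5] H. Li et al. Training quantized nets: A deeper understanding. NeurIPS, 2017.

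[6] T. Lin, S. Stich, L. Barba, D. Dmitriev, M. Jaggi. Dynamic model pruning with feedback. ICLR, 2020.

[7] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS, 2023.

[8] F. Wu et al. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. NeurIPS, 2024.

[9] Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: Quantized neural networks via proximal operators. ICLR, 2019.

[10] T. Dockhorn et al. Demystifying and generalizing BinaryConnect. NeurIPS, 2021.

[11] H. Jeong, J. Xin, P. Yin. Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113, 2025.

[12] M. Mohamed, F. Malgouyres, V. Emiya, C. Chaux. Straight-through meets sparse recovery: The support exploration algorithm. ICML, 2024.

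[13] What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[14] Threshold kernels: How discrete jumps govern dense low-bit training. arXiv:2612.38260.

[15] M. Nagel et al. Overcoming oscillations in quantization-aware training. ICML, 2022.

[16] B. Isik et al. Sparse random networks for communication-efficient federated learning. ICLR, 2023.

[17] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.

[18] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.

[19] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.

[20] S. Ghadimi, A. Ruszczyński, M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. SIAM J. Optim., 2020.

[21] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

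[22] P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. Math. Stat. Learn., 2023.
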